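# DIFFERENTIALLY PRIVATE MULTI-PARAMETER MECHANISM DESIGN: QUANTILE ESTIMATION AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples a seller needs to learn a revenue-maximizing mechanism under differential privacy (DP), when the buyer's valuation depends on $m$ *independent* parameters. Parameters and values lie in $[0,1]$. The learned mechanism must be exactly truthful and lose at most $\alpha$ in revenue.

For privacy parameter $\epsilon\le1$, we determine the worst-case sample complexity up to logarithmic factors. If valuations are 1-Lipschitz in each parameter, it is $m^2/(\alpha^2\epsilon)$ under *pure* DP, $m^{3/2}/(\alpha^2\epsilon)$ under *approximate* DP with small inverse-polynomial $\delta$, and $m^3/(\alpha^4\epsilon^2)$ under sequentially interactive *local* DP. Private quantile estimation attains all three bounds. It is optimal because of a converse: in some environments, every near-optimal mechanism reveals most of the quantiles. If valuations are 1-Lipschitz in the maximum norm, the three bounds become $m/(\alpha^2\epsilon)$, $m/(\alpha^2\epsilon)$ and $m^2/(\alpha^4\epsilon^2)$. As an application, we obtain the rate $1/(\alpha^2\epsilon)$ under pure DP for approximately Bayesian incentive compatible auctions with many bidders and downward-closed outcomes. Our results concern samples, not running time.

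## 1 INTRODUCTION

A mechanism fitted to past buyers' valuations can disclose those valuations. Yang et al. (2025) showed how to prevent this when one item is for sale: privately estimate a fixed list of quantiles of each value distribution, then run Myerson's auction on the estimates.

Many sellers offer several goods, or several versions of one good. Optimal mechanisms then have no known general form, and revenue can fall when values rise, so the single-item analysis does not apply. We ask what privacy costs in this setting, and whether quantile estimation remains the right method.

**Models of Privacy.** We protect a buyer's *entire* vector of parameters. We compare pure DP, approximate DP, and local DP, in which the seller never sees a valuation.

**Valuations.** We use the model of Gonczarowski and Weinberg (2018), with values normalized to $[0,1]$. Outcomes are arbitrary, and their values are Lipschitz functions of independent parameters. The *$\ell_1$ class* consists of valuations that are 1-Lipschitz in each parameter. Its subclass, the *$\ell_\infty$ class*, consists of those that are 1-Lipschitz in the maximum norm. The latter contains unit-demand valuations, and additive valuations divided by $m$.

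**Notations.** $\mathrm{Rev}(M,D)$ is the expected revenue of mechanism $M$ on distribution $D$, and $\mathrm{OPT}(D)$ is its supremum over truthful, individually rational mechanisms. We write $\mathrm{avg}$ for the average entry of an array. $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in all parameters, including $1/\delta$.

### 1.1 RESULTS

**Problem 1.1 (Private Optimal Mechanism).** Given $n$ samples from an unknown product distribution $D$ on $[0,1]^m$, privately output a truthful, individually rational single-buyer mechanism $M$ such that $\mathrm{Rev}(M,D)\ge\mathrm{OPT}(D)-\alpha$ with probability at least $0.9$.

The *sample complexity* of a class is the least $n$ that suffices for every environment in the class. Throughout, $m\ge2$, $0<\epsilon\le1$, and $\alpha$ is below a small absolute constant. For approximate DP we assume $0<\delta\le\epsilon/\sqrt m$.

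**Insight.** With Lipschitz valuations, revenue can move by the *square root* of the total error in the marginal CDFs. Errors of order $\alpha^2/m$ per parameter therefore matter. Sampling error can be far larger than this, but it is small in a relative sense, and near-optimal mechanisms tolerate relative error. Privacy noise is not relative, and it sets the cost.

**Theorem 1.2 (Sample Complexity, $\ell_1$ Class).** *The sample complexity of Problem 1.1 for the $\ell_1$ class is:*

| Pure DP | Approximate DP | Local DP |
|---|---|---|
| $\widetilde\Theta\big(m^2/(\alpha^2\epsilon)\big)$ | $\widetilde\Theta\big(m^{3/2}/(\alpha^2\epsilon)\big)$ | $\widetilde\Theta\big(m^3/(\alpha^4\epsilon^2)\big)$ |

*Each bound is attained by estimating $\widetilde O(m/\alpha^2)$ pre-specified quantiles of every parameter.*

For the $\ell_\infty$ class, it pays to estimate the parameters jointly.

**Theorem 1.3 (Sample Complexity, $\ell_\infty$ Class).** *The sample complexity of Problem 1.1 for the $\ell_\infty$ class is $\widetilde\Theta(m/(\alpha^2\epsilon))$ under pure and approximate DP, and $\widetilde\Theta(m^2/(\alpha^4\epsilon^2))$ under local DP.*

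The lower bounds are worst-case over each class. The hard valuations are neither additive nor unit-demand.

**Application: Auctions with many bidders.** An error in one bidder's distribution changes the incentives of the others. We correct for this with a private calibration stage.

**Theorem 1.4 (Revenue Guarantee, Many Bidders).** *Consider $k$ independent bidders with $m$ independent parameters each. Suppose outcomes are downward closed, and valuations lie in $[0,1]$ and are $L$-Lipschitz in the maximum norm, with $L\ge1$. There is a pure $\epsilon$-DP algorithm using $\widetilde O(k^3m^2L/(\alpha^2\epsilon))$ sampled profiles whose output, with probability $0.9$, is $\alpha$-Bayesian incentive compatible, is interim individually rational, and earns at least $\mathrm{OPT}(D)-k\alpha$.*

The dependence on $\alpha$ and $\epsilon$ is optimal up to logarithms, already for $k=1$ (Theorem 4.2).

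### 1.2 PRIOR WORK

**DP Mechanism Design.** McSherry and Talwar (2007) connected privacy with mechanism design. The closest work is Yang et al. (2025), whose quantile reduction we follow in Section 3. We know of no earlier tight bounds for privately learning multi-parameter mechanisms.

**Sample Complexity of Auctions.** Guo et al. (2019) settled the single-item case up to logarithms, and Teng and Wang (2025) studied item pricing. For general mechanisms, Gonczarowski and Weinberg (2018) and Brustle et al. (2020) proved polynomial bounds. Guo et al. (2021) obtained $O(m/\alpha^4)$ for a unit-demand buyer without privacy. Combining their discretization with the private learner of Bun et al. (2019) gives $\widetilde O(m/\alpha^4+m/(\alpha^3\epsilon))$. Theorem 1.3 improves both terms.

**Robustness of Revenue.** Discounting a menu to make it robust is due to Nisan (see Balcan et al., 2005). Madarász and Prat (2017) treat seller costs, and Hart and Nisan (2025) prove square-root continuity in Wasserstein distance. Balseiro et al. (2024) show that a small slack in incentive constraints can produce a much larger revenue gain. Our converse exploits a related effect.

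### 1.3 CONTRIBUTIONS

**A Converse to the Quantile Reduction.** We construct environments in which quantiles can be decoded from any near-optimal mechanism. Decoding is post-processing, so one construction serves all three privacy models.

**Pure Versus Approximate Privacy.** Up to logarithms, pure DP needs $\sqrt m$ times as many samples as approximate DP in the $\ell_1$ class. In the $\ell_\infty$ class there is no gap.

**Private Calibration.** We preserve the single-buyer dependence on $\alpha$ and $\epsilon$ for many bidders, with approximate incentive compatibility.

## 2 PRELIMINARIES

### 2.1 MECHANISM DESIGN BASICS

An *environment* is a finite outcome set $O$ with a known valuation $V:[0,1]^m\times O\to[0,1]$, extended linearly to lotteries. It contains a *null* outcome of value zero.

A mechanism assigns a lottery and a nonnegative price to each type $\theta\in[0,1]^m$. It is *truthful* (IC) if no type gains by misreporting, and *$\alpha$-IC* if no type gains more than $\alpha$. It is *individually rational* (IR) if every type has nonnegative utility. A buyer choosing from a menu breaks ties toward the higher price.

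**Definition 2.1 (Discounted Mechanism).** The *menu* of an IC and IR mechanism $M$ is the closure of its set of lottery–price pairs, together with the null outcome at price zero. The mechanism $M^r$ draws $s$ uniformly from $[0,r]$ and offers this menu with all prices multiplied by $1-s$. It is IC and IR.

### 2.2 DIFFERENTIAL PRIVACY BASICS

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ differing in one sample. It is *pure* if $\delta=0$. In the *local* model, each sample is accessed once, through a pure $\epsilon$-DP randomizer that may depend on earlier messages.

We use composition, post-processing, and three standard mechanisms (Dwork and Roth, 2014):

- Laplace noise of scale $\Delta/\epsilon$ makes a statistic of $\ell_1$-sensitivity $\Delta$ pure $\epsilon$-DP. For integer statistics, discrete Laplace noise does the same.
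- Gaussian noise of scale $O(\Delta\sqrt{\log(2/\delta)}/\epsilon)$ makes a statistic of $\ell_2$-sensitivity $\Delta$ $(\epsilon,\delta)$-DP.
- Given scores of sensitivity $\Delta$ on a finite set $\mathcal C$, the exponential mechanism is pure $\epsilon$-DP. With probability $1-\beta$, its output has score within $(2\Delta/\epsilon)\ln(|\mathcal C|/\beta)$ of the minimum.

### 2.3 STATISTICAL DISTANCES

**Definition 2.2 (Relative Distance).** Given a norm, let
$$\rho(P,Q)=\sup_g\Big|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}\Big|,$$
where $g:[0,1]^m\to[0,1]$ ranges over 1-Lipschitz functions.

This distance obeys the triangle inequality, and each such $g$ satisfies
$$|\mathbb E_Qg-\mathbb E_Pg|\le2\rho\sqrt{\mathbb E_Pg}+\rho^2.\tag{1}$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the Wasserstein distance is at least $\rho^2$. For the $\ell_1$ norm and product distributions, this gives
$$\rho(P,Q)^2\le\sum_j\int_0^1|F_{P_j}-F_{Q_j}|,\tag{2}$$
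where $F$ denotes a CDF.

Write $d_H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$, which is subadditive over products. Let $P^{(\ell)}$ be the distribution induced by $P$ on dyadic cubes of side $2^{-\ell}$.

**Lemma 2.3 (Multiscale Bound).** *For the norm $L\|\cdot\|_\infty$ and every $J\ge1$,*
$$\rho(P,Q)^2\le L2^{-J}+\sum_{\ell=1}^JL2^{1-\ell}\,d_H^2(P^{(\ell)},Q^{(\ell)}).$$

*Proof.* We use the dyadic decomposition familiar from Wasserstein bounds (Weed and Bach, 2019). Let $g_\ell(\theta)$ be the infimum of $g$ on the level-$\ell$ cube containing $\theta$. Then $g$ is the sum of the nonnegative pieces $g_0$, $e_\ell=g_\ell-g_{\ell-1}$ and $g-g_J$. The first is constant, $e_\ell\le L2^{1-\ell}$, and $g-g_J\le L2^{-J}$.

By the Euclidean triangle inequality, $(\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg})^2$ is at most the sum of the same quantity over the pieces. By the same inequality, the term for $e_\ell$ is at most $(\max e_\ell)\,d_H^2(P^{(\ell)},Q^{(\ell)})$. ∎

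## 3 PRIVATE MECHANISMS FOR THE $\ell_1$ CLASS

### 3.1 PRIVATE MECHANISM FROM QUANTILES

Let $\omega(r)=12r\log_2(1/r)$. Choose a power of two $r=\Theta(\alpha/\log(1/\alpha))$ with $2\omega(r)\le\alpha$. Let $N=2^J$ be the least power of two above $16m/r^2$. We estimate quantiles by the tree method (Dwork et al., 2010; Cormode et al., 2019).

**Algorithm 1** DP Mechanism from Quantiles

1. For each parameter, estimate the mass of every dyadic interval of levels $1,\dots,J$.
   - *Pure:* add Laplace noise of scale $2mJ/(\epsilon n)$ to the empirical frequencies.
   - *Approximate:* add Gaussian noise of scale $O(\sqrt{mJ\log(2/\delta)}/(\epsilon n))$ instead.
   - *Local:* divide the samples evenly among the $mJ$ parameter–level pairs. Each reports its vector of interval indicators plus Laplace noise of scale $2/\epsilon$. Average the reports.
2. Estimate each CDF at every point of the grid $\{1/N,\dots,1\}$ by summing at most $J$ masses. Set its value at $1$ to one.
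3. For each $u\in\{1/N,\dots,1\}$, record the first grid point where the estimate reaches $u$. Let $\widetilde D_j$ be uniform on this list, and let $\widetilde D=\prod_j\widetilde D_j$.
4. Compute an optimal mechanism $M$ for $\widetilde D$, and return $M^r$.

Steps 1–3 take polynomial time. Step 4 solves a linear program whose size can be exponential in $m$.

### 3.2 REVENUE OPTIMALITY

The following theorem plays the role of the revenue shift theorem of Yang et al. (2025). It allows negative values, which Section 5 needs.

**Theorem 3.1 (Relative Revenue Shift).** *Let $V\le1$ be 1-Lipschitz in the type for some norm, with a null outcome. Let $r\le1/2$ be a power of two, and suppose $\rho(P,Q)\le r$. If $M$ is IC and IR with $\mathrm{Rev}(M,P)\ge\mathrm{OPT}(P)-r$, then*
$$\mathrm{Rev}(M^r,Q)\ge\mathrm{OPT}(P)-\omega(r)\ge\mathrm{OPT}(Q)-2\omega(r).$$
*The same holds when types are restricted to a finite subset of the cube.*

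A discount cannot raise the revenue of a near-optimal menu by much. Second differences of utility in the discount therefore have small mean, which is when (1) is strongest. Appendix A gives the proof.

**Lemma 3.2 (Sampling Error).** *Let $\widehat D$ be the product of the empirical marginals. With probability $0.99$, $\rho(\widehat D,D)^2=\widetilde O(m^{3/2}/n)$ for the $\ell_1$ norm.*

This lemma is proved in Appendix B.1.

**Theorem 3.3 (Revenue Guarantee of Algorithm 1).** *Algorithm 1 solves Problem 1.1 for the $\ell_1$ class with the sample sizes in Theorem 1.2.*

*Proof.* **Privacy.** Replacing a sample changes at most $2mJ$ frequencies, each by $1/n$. A local report has $\ell_1$-sensitivity two. Steps 2–4 are post-processing.

**Statistical distance.** Let $T=\widehat D$ in the two central models, and $T=D$ in the local model. Let $\kappa$ be the largest error in Step 2 relative to the CDFs of $T$. By standard tail bounds and a union bound, with probability $0.99$, $\kappa$ is respectively
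$$\widetilde O\Big(\frac m{\epsilon n}\Big),\qquad\widetilde O\Big(\frac{\sqrt m}{\epsilon n}\Big),\qquad\widetilde O\Big(\frac{\sqrt m}{\epsilon\sqrt n}\Big).$$
The stated sample sizes give $\kappa\le r^2/(8m)$.

Step 3 takes the running maximum of the estimated CDF, clips it to $[0,1]$, and rounds it down to a multiple of $1/N$. Its error on the grid is thus at most $\kappa+1/N$. By (2), $\rho(\widetilde D,T)^2\le m(\kappa+2/N)\le r^2/4$.

**Revenue.** Lemma 3.2 gives $\rho(T,D)\le r/2$. Hence $\rho(\widetilde D,D)\le r$, and Theorem 3.1 applies. ∎

### 3.3 THE CONVERSE: QUANTILES FROM MECHANISMS

Let $d=m-1$, $H=\lfloor1/(1600\alpha)\rfloor\ge200$, $\gamma=1/(32H^2)$ and $K=4dH^2=\Theta(m/\alpha^2)$.

**Distributions.** For $p\in[-1,1]^{d\times K}$, define a product distribution $D_p$ as follows.

- Parameter $\theta_0$ equals $i/H$ for a *level* $i\in\{0,\dots,H\}$. With $y_i=(1+i/H)/4$, the level is at least $i$ with probability $q_i=y_0/y_i$.
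- For $j\in[d]$, draw a *slot* $a\in[K]$ uniformly, and then a sign $z\in\{\pm1\}$ with mean $p_{ja}$. Set $\theta_j=(4a-2+z)/(4K)$.

The sign of $p_{ja}$ determines the $(a-\frac12)/K$ quantile of parameter $j$.

**Environment.** The non-null outcomes are pairs $(x,s)$ with $x\in\{\frac12,1\}$ and $s\in\{\pm1\}^{d\times K}$. Let $s_j(\cdot)$ take the value $s_{ja}z$ at the point with slot $a$ and sign $z$, and let $\sigma(i/H)=(-1)^i$. Interpolate these functions linearly, and extend them as constants beyond the extreme points. Set
$$V(\theta,(x,s))=\frac{1+\theta_0}4\,x+\sigma(\theta_0)\,\frac\gamma d\sum_{j=1}^ds_j(\theta_j).$$
Values lie in $[0,1]$. The slope is at most $\frac14+2H\gamma<1$ in $\theta_0$, and at most $4K\gamma/d=\frac12$ in each other parameter.

The second term has size only $O(\alpha^2)$. However, adjacent levels disagree about its sign, so a seller who knows $p$ can use it to relax the incentive constraint between them. These savings accumulate over $H$ levels to order $\alpha$.

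**Theorem 3.4 (Decoding).** *There is a map from mechanisms to arrays $\hat b\in\{\pm1\}^{d\times K}$ with the following property. If $\mathrm{avg}|p|\ge1-10^{-5}$, and $M$ is IC and IR with $\mathrm{Rev}(M,D_p)\ge\mathrm{OPT}(D_p)-\alpha$, then $\mathrm{avg}(\hat b_{ja}p_{ja})\ge0.78$.*

**Theorem 3.5 (Lower Bounds).** *In this environment, Problem 1.1 requires $\Omega(dK/\epsilon)$ samples under pure DP, $\Omega(\sqrt dK/\epsilon)$ under approximate DP, and $\Omega(dK^2/\epsilon^2)$ under local DP.*

Appendices B.2 and B.3 contain the proofs. Theorems 3.3 and 3.5 together give Theorem 1.2.

## 4 FEWER SAMPLES FOR THE $\ell_\infty$ CLASS

Algorithm 1 divides its privacy budget among the parameters. For the maximum norm, Lemma 2.3 lets us divide it among logarithmically many scales instead.

**Theorem 4.1 (Private Estimation in Relative Distance).** *Use the norm $L\|\cdot\|_\infty$. From $n$ samples of a product distribution $D$, one can compute a finitely supported $\widetilde D$ such that, with probability $1-\beta$,*
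$$\rho(\widetilde D,D)^2=\widetilde O\Big(\frac{mL}{\epsilon n}\Big)\ \text{under pure DP},\qquad\rho(\widetilde D,D)^2=\widetilde O\Big(\frac{mL}{\epsilon\sqrt n}\Big)\ \text{under local DP}.$$
*The hidden factors are polylogarithmic in $1/\beta$. If $D$ is supported on a known grid, $\widetilde D$ can be supported on that grid.*

**Theorem 4.2 (Lower Bounds).** *Some environment in the $\ell_\infty$ class requires $\Omega(m/(\alpha^2(\epsilon+\delta)))$ samples under $(\epsilon,\delta)$-DP, including $\delta=0$, and $\Omega(m^2/(\alpha^4\epsilon^2))$ under local DP. This holds even if the output need only be $\alpha$-IC and IR.*

Both theorems are proved in Appendix C. For the upper bounds in Theorem 1.3, take $L=1$, choose $n$ so that $\rho(\widetilde D,D)\le r$, and apply Step 4 of Algorithm 1 and Theorem 3.1. Theorem 4.2 supplies the lower bounds.

## 5 APPLICATION: AUCTIONS WITH MANY BIDDERS

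### 5.1 APPLICATION BACKGROUND

Bidder $i\in[k]$ has type $\theta_i\sim D_i$ and value $V_i(\theta_i,o)\in[0,1]$. Outcomes are *downward closed* if any bidder can be dropped from any outcome, making her value zero and leaving the others' values unchanged.

A mechanism is *$\alpha$-Bayesian incentive compatible* ($\alpha$-BIC) if no type gains more than $\alpha$ by misreporting, in expectation over the other bidders' true types. IR now refers to this interim expectation. The benchmark $\mathrm{OPT}(D)$ ranges over exactly BIC and IR mechanisms. Privacy protects a whole profile of $km$ parameters.

### 5.2 TWO-STAGE MECHANISM

Let $\tau=c\alpha/k$ for a small constant $c$, and let $N=\lceil L/\tau\rceil$. Round types down to $\Theta=\{0,1/N,\dots,1\}^m$, and call the rounded distribution $D^\circ$. Attach to each outcome a label $z_i\in\Theta\cup\{\bot\}$ for every bidder, and define
$$V_i'(t,(o,z))=(1-2\tau)V_i(t,o)+2\tau\,\mathbb 1[z_i=t],\qquad t\in\Theta.$$
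This *labelled environment* is downward closed and $5L$-Lipschitz. In this section $\rho$ uses the norm $5L\|\cdot\|_\infty$, and $r=\widetilde\Theta(\tau)$ is a power of two with $\omega(r)\le\tau$.

Let $M$ be BIC and IR for $P=\prod_iP_i$ in the labelled environment. Let $R_i$ be bidder $i$'s expected payment, and let $A_i(t,w)$ be her interim value when she has type $t$ and reports $w$.

A *translator* for bidder $i$ is a single-buyer IC and IR mechanism on $\Theta$ with outcomes $(w,e)\in\Theta\times\{0,1\}$ and values $eA_i(t,w)$. Given one translator per bidder, the *composite* mechanism charges the translators' prices, runs $M$ on the reports $w_i$, and drops the bidders with $e_i=0$. This follows the surrogate constructions of Hartline et al. (2011), Daskalakis and Weinberg (2012) and Dughmi et al. (2017).

Let $\mathcal G_i$ consist of the functions $w_i\mapsto\pm V_j'(t_j,M(w_i,w_{-i}))$, over all $j\ne i$, $t_j$ and $w_{-i}$. The *error vector* of a translator $T$ at type $t$ has coordinates
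$$\mathrm{err}_0(T,t)=R_i-\mathrm{price}(t),\qquad\mathrm{err}_g(T,t)=\mathbb E_{w\sim T(t)}g(w)-\mathbb E_{P_i}g\quad(g\in\mathcal G_i).$$
There are $\exp(\widetilde O(km))$ coordinates, each in $[-1,1]$.

**Lemma 5.1 (Response).** *Let $\lambda$ be a probability vector on these coordinates with $\lambda_0>0$. From $P,M,\lambda,r$ one can construct a translator $T$ such that every $Q$ on $\Theta$ with $\rho(P_i,Q)\le r$ satisfies*
$$\mathbb E_{t\sim Q}[\lambda\cdot\mathrm{err}(T,t)]\le\lambda_0\,\omega(r).$$

**Algorithm 2** Two-Stage Private Auction

1. Round $2n$ sampled profiles and split them into two halves.
2. *Estimation stage.* From the first half, compute each $P_i$ by Theorem 4.1 with privacy $\epsilon/k$. Compute an optimal $M$ for $P$ in the labelled environment.
3. *Calibration stage.* From the second half, form the histogram of each of the $km$ parameters. Add to each count an integer $B=\widetilde O(km/\epsilon)$ and discrete Laplace noise of scale $2km/\epsilon$.
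4. List each parameter's values with these multiplicities, in independent random orders. Treat negative counts as zero, and pad short lists arbitrarily. For each bidder, the $s$-th entries of her $m$ lists form a type $t_s$, for $s\le n$.
5. For each bidder, run Hedge on the error coordinates. In round $s$, obtain $T_s$ from Lemma 5.1 for the current weights $\lambda^s$, and use $\mathrm{err}(T_s,t_s)$ as the reward vector. Average $T_1,\dots,T_n$.
6. Return the composite of the averaged translators, applied to rounded bids, with labels discarded. Lower each price by a sufficiently large constant times $k\tau$, stopping at zero.

### 5.3 REVENUE GUARANTEE OF THE ALGORITHM

The shift $B$ makes the privacy noise act only as extra records, chosen independently of the data. Hedge tolerates these records and makes every expected error at most $O(\tau)$. Each bidder then pays nearly $R_i$ or more, and barely changes the others' incentives. Appendix D proves Lemma 5.1 and shows that Algorithm 2 satisfies Theorem 1.4.

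## 6 CONCLUSION

For one buyer with independent parameters and bounded $\ell_1$-Lipschitz valuations, quantile estimation is sample-optimal up to logarithms under pure, approximate and local DP. For the $\ell_\infty$ class, joint estimation gives smaller bounds, which are also tight. This paper leaves two matters unresolved.

**Specific Valuations.** We do not show that our upper bounds are tight for additive or unit-demand buyers.

**Many Bidders.** Theorem 1.4 gives only approximate incentive compatibility, and we do not claim that its dependence on $k$ and $m$ is optimal.

## A RELATIVE REVENUE SHIFT THEOREM

*Proof of Theorem 3.1.* By IR, the menu of $M$ has prices in $[0,1]$, so it is compact. For $s\in[0,\frac12]$, define
$$U(\theta,s)=\max_{(x,\pi)\text{ in the menu}}\big[V(\theta,x)-(1-s)\pi\big].$$
This function is 1-Lipschitz in $\theta$ and convex in $s$. Its right derivative in $s$ is the undiscounted price of the chosen option.

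For any distribution $S$, let $W_S(s)=\mathbb E_SU(\theta,s)$ and $R_S(h)=(W_S(h)-W_S(0))/h$. The menu with discount $s$ earns $(1-s)W_S'(s)$. Therefore $W_P'(0)\ge\mathrm{OPT}(P)-r$ and $W_P'(s)\le\mathrm{OPT}(P)/(1-s)$, which give
$$\mathrm{OPT}(P)-r\le R_P(h)\le\mathrm{OPT}(P)+2h.\tag{3}$$

For $h=r,2r,\dots,\frac14$, let
$$g_h=\tfrac14\big(U(\cdot,2h)-2U(\cdot,h)+U(\cdot,0)\big).$$
This function is 1-Lipschitz with values in $[0,1]$, and $\mathbb E_Sg_h=\frac h2(R_S(2h)-R_S(h))$. By (3), $\mathbb E_Pg_h\le2.5h^2$. By (1), $|\mathbb E_Qg_h-\mathbb E_Pg_h|\le5rh$. Thus $R_Q-R_P$ changes by at most $10r$ between $h$ and $2h$.

Applying (1) to $\frac12(U(\cdot,\frac12)-U(\cdot,0))\in[0,\frac14]$ gives $|R_Q(\frac12)-R_P(\frac12)|\le8r$. Summing over scales yields $R_Q(r)\ge R_P(r)-10r\log_2(1/r)$. Hence
$$\mathrm{Rev}(M^r,Q)=\frac1r\int_0^r(1-s)W_Q'(s)\,ds\ge R_Q(r)-r\ge\mathrm{OPT}(P)-\omega(r).$$
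Exchanging $P$ and $Q$ shows that $\mathrm{OPT}(P)\ge\mathrm{OPT}(Q)-\omega(r)$.

The proof also covers finite type spaces, because a 1-Lipschitz function into $[0,1]$ extends to one on the whole cube. ∎

## B MORE DETAILS FOR THE $\ell_1$ CLASS

### B.1 PROOF OF LEMMA 3.2

Let $\rho_j=\rho(\widehat D_j,D_j)$. Since $d_H^2$ is at most the $\chi^2$ divergence, $\mathbb E\,d_H^2(\widehat D_j^{(\ell)},D_j^{(\ell)})\le2^\ell/n$. Apply Lemma 2.3 with $J=\lceil\log_2n\rceil$, followed by Markov's inequality. With probability $0.99$,
$$\sum_j\rho_j^2\le\eta^2:=100m(2J+1)/n.$$
We may assume $\eta\le1$, since otherwise the claim is trivial.

Fix a 1-Lipschitz $g$ into $[0,1]$. Let $P_t=\prod_j((1-t)D_j+t\widehat D_j)$, and write $\mathbb E_t$ for its expectation. Put $\phi(t)=\mathbb E_tg$ and $f_j(\theta_j)=\mathbb E_t[g\mid\theta_j]-\phi(t)$. Then
$$\phi'(t)=\sum_j\big(\mathbb E_{\widehat D_j}f_j-\mathbb E_{D_j}f_j\big).$$
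The positive and negative parts of $f_j$ are 1-Lipschitz functions into $[0,1]$. Apply (1) to each, based at whichever of $D_j,\widehat D_j$ gives it the smaller mean. That mean is at most its mean under $P_t$. Cauchy–Schwarz then gives
$$|\phi'(t)|\le2\eta\Big(2\sum_j\mathbb E_t|f_j|\Big)^{1/2}+2\eta^2.$$

We bound the sum as in the level-1 inequality of Boolean analysis. Let $Z=\sum_j(\mathrm{sign}f_j-\mathbb E_t\,\mathrm{sign}f_j)$, so that $\sum_j\mathbb E_t|f_j|=\mathbb E_t[gZ]$. For $z=\sqrt{2m\ln(2m/\eta^2)}\ge1$, Hoeffding's inequality gives
$$\mathbb E_t[gZ]\le z\phi+2me^{-z^2/(2m)}\le z(\phi+\eta^2).$$
Thus $|\phi'|\le5\eta\sqrt z\sqrt{\phi+\eta^2}$. Integrating the derivative of $\sqrt{\phi+\eta^2}$ gives $|\sqrt{\phi(1)}-\sqrt{\phi(0)}|\le4\eta\sqrt z$. Hence $\rho^2\le16\eta^2z=\widetilde O(m^{3/2}/n)$. ∎

### B.2 PROOF OF THEOREM 3.4

Let $G=2\gamma\sum_{i=1}^Hq_i$. Since $q_i\ge\frac12$, we have $G\ge\gamma H=1/(32H)$. Hence $2\gamma\le0.01G$ and $\alpha\le0.02G$.

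**Knowing $p$ earns at least $y_0+0.97G$.** Let $b=\mathrm{sign}(p)$. Offer options $i=0,\dots,H$, where option $i$ has mean $x$ equal to $\frac12+\frac i{2H}$ and has $s=(-1)^ib$. Set the prices by
$$\pi_0=\frac{y_0}2-2\gamma,\qquad\pi_i-\pi_{i-1}=\frac{y_i}{2H}+1.98\gamma.$$
Each increment lies in $(0,10G]$.

Consider a type with level $l$, slots $a_j$ and signs $z_j$. Put $\zeta=\frac1d\sum_jb_{ja_j}z_j$. Option $0$ gives her positive utility. Moving from option $i-1$ to option $i$ changes her utility by
$$4\gamma(l-i)-1.98\gamma+(-1)^{l+i}\,2\gamma\zeta.$$
This is positive for $i<l$, and also for $i=l$ when $\zeta>0.99$. So she pays at least $\pi_l$ if $\zeta>0.99$, and at least $\pi_l-10G$ otherwise.

Since $\mathbb E\zeta=\mathrm{avg}|p|$, Markov's inequality gives $\Pr[\zeta\le0.99]\le10^{-3}$. Since $q_iy_i=y_0$, we have $\mathbb E\pi_l=y_0-2\gamma+0.99G$. Therefore $\mathrm{OPT}(D_p)\ge y_0+0.97G$.

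**One mechanism cannot serve two distant arrays.** We claim that every IC and IR mechanism satisfies, for all $p,p'$,
$$\mathrm{Rev}(M,D_p)+\mathrm{Rev}(M,D_{p'})\le2y_0+2\gamma+G\,\mathrm{avg}|p+p'|.\tag{4}$$

Let $\theta$ and $\theta'$ denote the last $d$ parameters under $D_p$ and $D_{p'}$. Couple them to have the same slots, with signs that agree as rarely as possible. If $A$ is the fraction of agreeing signs, then $\mathbb EA=\frac12\mathrm{avg}|p+p'|$.

Fix $\theta,\theta'$. Let $u_i$ be the utility of the level-$i$ type with parameters $\theta$. Let $x_i$ be her mean allocation, counting the null outcome as $(x,s)=(0,0)$. Define $u_i',x_i'$ likewise for $\theta'$.

The type $(i+1,\theta)$ can report $(i,\theta')$. Because $\sigma$ changes sign between adjacent levels, coordinates whose signs disagree contribute equally to the values of these two types. Thus
$$u_{i+1}\ge u_i'+(y_{i+1}-y_i)x_i'-2\gamma A.$$
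Add the symmetric inequality, write $X_i=x_i+x_i'$, and use $u_0+u_0'\ge0$. The two level-$i$ types together pay at most
$$y_iX_i+2\gamma-\sum_{l<i}(y_{l+1}-y_l)X_l+4\gamma Ai.$$
Now average over the level. The coefficient of $X_i$ is $q_iy_i-q_{i+1}y_{i+1}=0$ for $i<H$, and is $y_0$ for $i=H$. The result is at most $2y_0+2\gamma+2GA$. Taking expectations proves (4).

**Decoding.** Given $M$, choose any $p'$ with $\mathrm{Rev}(M,D_{p'})\ge y_0+0.95G$, and output $\hat b=\mathrm{sign}(p')$. If there is no such $p'$, output an arbitrary array.

Under the hypotheses, $p$ itself qualifies, and (4) gives $\mathrm{avg}|p+p'|\ge1.89$. Entrywise, $|p+p'|\le(3+\hat bp)/2$. Hence $\mathrm{avg}(\hat bp)\ge0.78$. ∎

### B.3 PROOF OF THEOREM 3.5

Compose the learner with the decoder. This preserves privacy.

**Pure DP.** We use packing (Hardt and Talwar, 2010). Draw $p$ uniformly from $\{\pm1\}^{d\times K}$. If the algorithm is run on a fixed dataset, Hoeffding's inequality bounds $\Pr[\mathrm{avg}(\hat bp)\ge0.78]$ by $e^{-0.3dK}$. Replacing all $n$ samples multiplies this probability by at most $e^{\epsilon n}$. So $0.9\le e^{\epsilon n-0.3dK}$.

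**Approximate DP.** We use fingerprinting (Bun et al., 2014) with the Beta prior of Steinke and Ullman (2017). Draw the numbers $(1+p_{ja})/2$ independently from $\mathrm{Beta}(\nu,\nu)$, where $2\nu=10^{-7}$. Then $\mathbb E[1-|p_{ja}|]\le\mathbb E[1-p_{ja}^2]\le10^{-7}$. So the condition on $p$ in Theorem 3.4 holds with probability at least $0.99$, and $\mathbb E\,\mathrm{avg}(\hat bp)\ge\frac12$.

Suppose $C$ samples fall in slot $a$ of parameter $j$, and their signs sum to $S$. The posterior mean of $p_{ja}$ is $S/(C+2\nu)$. Hence $\mathbb E[\hat b_{ja}(S-Cp_{ja})]=2\nu\,\mathbb E[\hat b_{ja}p_{ja}]$.

For the $t$-th sample, with slots $a_j$ and signs $z_j$, let $Z_t=\sum_j\hat b_{ja_j}(z_j-p_{ja_j})$. Summing the preceding identity gives $\sum_t\mathbb EZ_t\ge\nu dK$.

Define $Z_t'$ in the same way, but compute $\hat b$ with the $t$-th sample replaced by an independent copy. Then $Z_t'$ has mean zero and variance at most $d$, and both variables are bounded by $2d$. Applying DP to their positive and negative parts gives
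$$\mathbb EZ_t\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt d+4d\delta\le6\epsilon\sqrt d.$$
Thus $n\ge\nu\sqrt dK/(6\epsilon)$.

**Local DP.** We use the orthogonality argument of Acharya et al. (2023). Let $p=(1-10^{-5})b$ for a uniform sign array $b$. Flipping $b_{ja}$ multiplies the law of one sample by some function $1+\varphi_{ja}$. Under $D_p$, the functions $\varphi_{ja}$ have mean zero and squared norm $O(1/K)$. They are orthogonal, because different parameters are independent and different slots are disjoint.

Fix a randomizer and one of its messages. Let $h(\theta)\in[e^{-\epsilon},e^\epsilon]$ be the likelihood of this message, divided by its mean under $D_p$. Flipping $b_{ja}$ multiplies the probability of the message by $1+u_{ja}\ge e^{-1}$, where $u_{ja}=\langle\varphi_{ja},h-1\rangle$. Bessel's inequality gives $\sum_{j,a}u_{ja}^2=O(\epsilon^2/K)$.

Over the message, $u_{ja}$ has mean zero. Also $-\ln(1+u)\le-u+eu^2$ in this range. So the KL divergences of one message sum to $O(\epsilon^2/K)$ over all flips. By the chain rule, those of the whole transcript sum to $O(n\epsilon^2/K)$.

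Finally, $\mathbb E[\hat b_{ja}b_{ja}]$ is at most the expected total variation distance caused by flipping $b_{ja}$. Pinsker's and Jensen's inequalities give
$$\tfrac12\le\mathbb E\,\mathrm{avg}(\hat bb)=O\Big(\sqrt{n\epsilon^2/(dK^2)}\Big).\qquad∎$$

## C MORE DETAILS FOR THE $\ell_\infty$ CLASS

### C.1 PRIVATE SELECTION

We combine the tests of Baraud and Birgé (2018) with the exponential mechanism. Bun et al. (2019) used the latter for selection in total variation.

**Lemma C.1 (Selection in Hellinger Distance).** *Let $\mathcal C$ be a finite family of distributions on a finite set, and let $\Lambda=\ln(2|\mathcal C|/\beta)$. Given $n$ samples from $f$, a pure $\epsilon$-DP algorithm finds $q\in\mathcal C$ such that, with probability $1-\beta$,*
$$d_H^2(f,q)=O\Big(\min_{p\in\mathcal C}d_H^2(f,p)+\frac\Lambda{\epsilon n}\Big).$$

*Proof.* Let $\psi_{pq}=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)\in[-1,1]$, with $0/0=0$. Write $\sqrt f=u+v$, where $u=(\sqrt p+\sqrt q)/2$. Direct expansion gives
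$$\sum u^2\psi_{pq}=0,\qquad\sum2uv\psi_{pq}=\tfrac12\big(d_H^2(f,p)-d_H^2(f,q)\big),$$
$$\sum v^2=\tfrac12\big(d_H^2(f,p)+d_H^2(f,q)\big)-\tfrac14d_H^2(p,q).$$
Hence $\mathbb E_f\psi_{pq}\le d_H^2(f,p)-\frac14d_H^2(p,q)$. Moreover, $\sqrt f\,|\psi_{pq}|\le|\sqrt q-\sqrt p|+|\sqrt f-\sqrt p|$, so $\mathbb E_f\psi_{pq}^2\le2d_H^2(p,q)+2d_H^2(f,p)$.

Let $T(p,q)$ be the sum of $\psi_{pq}$ over the samples. Let $p^*$ be the candidate closest to $f$, and put $A=d_H^2(f,p^*)$. By Bernstein's inequality, with probability $1-\beta/2$, every $q$ satisfies
$$T(p^*,q)\le2nA-\tfrac n8d_H^2(p^*,q)+10\Lambda.$$
Run the exponential mechanism with score $\max_qT(p,q)$, which has sensitivity two. The score of $p^*$ is at most $2nA+10\Lambda$. Since $T$ is antisymmetric, the score of $q$ is at least $\frac n8d_H^2(p^*,q)-2nA-10\Lambda$. The output therefore has $d_H^2(p^*,q)=O(A+\Lambda/(\epsilon n))$, and the triangle inequality completes the proof. ∎

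### C.2 PROOF OF THEOREM 4.1

Let $J=\lceil\log_2n\rceil$ and $m_\ell=m2^\ell$.

**Pure DP.** At level $\ell\le J$, take as candidates all product distributions whose marginal probabilities are multiples of $1/n$. There are at most $(n+1)^{m_\ell}$ of them, and one is within $m_\ell/n$ of $D^{(\ell)}$ in $d_H^2$. Apply Lemma C.1 with privacy $\epsilon/J$ and failure probability $\beta/J$. It returns a candidate within $\widetilde O(m_\ell/(\epsilon n))$ of $D^{(\ell)}$.

Output any finitely supported distribution that satisfies these same bounds at all levels, or a default if none exists. If a grid is given, require support on that grid. On the success event such a distribution exists, namely a discretization of $D$, or $D$ itself. The triangle inequality and Lemma 2.3 give the claim.

**Local DP.** We use recursive rescaling, as in Kamath et al. (2019). Fix a level $\ell$. Let $f$ range over the $m_\ell$ pairs of a parameter and a dyadic interval, and let $p_f$ be the probability that the parameter lies in the interval. Maintain public bounds $u_f\ge\max(p_f,1/m_\ell)$, initially one. Each of the following rounds uses its own $\widetilde\Theta(n)$ samples.

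Each user draws independent uniform signs $\xi_f$ and computes $Y=\sum_f\xi_f\mathbb 1_f/\sqrt{u_f}$. She sends the signs, and sends $Y$ clipped to $[-R,R]$ plus Laplace noise of scale $2R/\epsilon$. This message is $\epsilon$-DP.

Grouped by parameter, $Y$ is a sum of independent symmetric terms, each bounded by $\sqrt{m_\ell}$, with total variance at most $m_\ell$. By Bernstein's inequality, $R=\widetilde O(\sqrt{m_\ell})$ makes the clipping bias at most $\sqrt{m_\ell}/n$. Since $\mathbb E[\xi_fY]=p_f/\sqrt{u_f}$, averaging gives nonnegative estimates that satisfy, with high probability,
$$|\hat p_f-p_f|\le\eta\sqrt{u_f}\quad\text{for all }f,\qquad\eta=\widetilde O\big(\sqrt{m_\ell}/(\epsilon\sqrt n)\big).$$

If $\eta\sqrt{m_\ell}>\frac14$, skip the level. Otherwise update $u_f\leftarrow\max(1/m_\ell,\hat p_f+\eta\sqrt{u_f})$. The new bound is valid, and is at most $p_f+1/m_\ell+u_f/2$. After $\lceil\log_2m_\ell\rceil$ rounds, $u_f\le2p_f+3/m_\ell$.

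Run one more round. Then $(\sqrt{\hat p_f}-\sqrt{p_f})^2$ is at most $5\eta^2$ if $p_f\ge1/m_\ell$, and at most $\eta\sqrt{5/m_\ell}$ otherwise. The sum over $f$ is $O(\eta\sqrt{m_\ell})$.

As before, output a finitely supported product distribution whose marginals satisfy this bound at all unskipped levels. By the triangle inequality and subadditivity,
$$d_H^2(\widetilde D^{(\ell)},D^{(\ell)})=\widetilde O\big(m_\ell/(\epsilon\sqrt n)\big).$$
At skipped levels this holds because $d_H^2\le2$. Lemma 2.3 completes the proof. ∎

### C.3 PROOF OF THEOREM 4.2

**Environment.** Let $K=\lfloor1/(320\alpha)\rfloor$ and $\gamma=1/(8K)$. Choose $2K$ points in $[\frac12,1]$ spaced $2\gamma$ apart. Group them into $K$ pairs, each with a *high* and a *low* point. A *cell* $c$ consists of a parameter and a pair. There is one non-null outcome for each of the $mK$ cells.

Consider the types whose parameters are all zero or among these points.

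- Suppose exactly one parameter is nonzero, at the high point of cell $c$. Then outcome $c$ has value $\frac12$, and the other non-null outcomes have value $\frac12-\gamma$.
- At the low point of $c$, all these values are smaller by $\gamma$.
- If the number of nonzero parameters is not one, all values are zero.

These values are 1-Lipschitz in the maximum norm, so they extend to the cube.

For $b\in\{0,1\}^{mK}$, let each parameter be zero with probability $1-1/m$. Otherwise it lies in a uniformly chosen cell $c$ of that parameter, and is low with probability $4\gamma b_c$. Exactly one parameter is nonzero with probability $\mu\ge1/e$. Pricing outcome $c$ at $\frac12-\gamma b_c$ earns $\mu(\frac12-\gamma\,\mathrm{avg}\,b)$.

**Decoding.** In an $\alpha$-IC and IR mechanism, let $x_c$ be the probability that the low type of cell $c$ receives a non-null outcome. She pays at most $x_c/2$. The high type can imitate her, and so pays at most $\frac12-\gamma x_c+\alpha$. The revenue conditional on cell $c$ is therefore at most
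$$\tfrac12-\gamma b_c-\gamma|x_c-b_c|+4\gamma^2+\alpha.$$
A revenue loss of at most $\alpha$ forces $\mathrm{avg}|x-b|\le4\alpha/\gamma+4\gamma\le0.2$. For uniform $b$, a learner thus has $\mathbb E\,\mathrm{avg}|x-b|\le0.28$.

If flipping one bit always changes the output law by at most $v$ in total variation, then $\mathbb E|x_c-b_c|\ge(1-v)/2$. So $v\ge0.44$.

**Privacy.** We finish with private forms of Assouad's method (Duchi et al., 2018; Acharya et al., 2021). A flip changes the law of one sample by $t=4\gamma/(mK)=\Theta(\alpha^2/m)$ in total variation.

Under central DP, couple the datasets to differ in $nt$ samples in expectation. Each replacement changes the output law by at most $\epsilon+\delta$, so we may take $v=nt(\epsilon+\delta)$.

Under local DP, a flip multiplies the probability of each message by $1+O(\epsilon t)$. Each message then contributes $O(\epsilon^2t^2)$ to the KL divergence, so we may take $v=O(\epsilon t\sqrt n)$. Both bounds follow. ∎

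## D MORE DETAILS FOR MANY BIDDERS

### D.1 PROOF OF LEMMA 5.1

Let $c(w)=\sum_g\lambda_gg(w)/\lambda_0$, shifted by a constant so that $\min c=0$. Consider a single buyer with *net* values $eA_i(t,w)-c(w)$. These values are at most one and are 1-Lipschitz for our norm. The outcome $(\arg\min c,0)$ is null.

Give type $t$ the outcome $(t,1)$, and charge her interim payment in $M$ minus $c(t)$. This is IC and IR, and earns $R_i-\mathbb E_{P_i}c$. Deleting the options with negative price and adding the null option lowers no type's payment. So the optimal net revenue on $P_i$ is at least $R_i-\mathbb E_{P_i}c$.

Theorem 3.1 now gives one mechanism whose net revenue is at least $R_i-\mathbb E_{P_i}c-\omega(r)$ on every admissible $Q$. Add the expected cost of each lottery to its price. The result is a translator satisfying
$$R_i-\mathbb E[\mathrm{price}]+\mathbb E\,c(w)-\mathbb E_{P_i}c\le\omega(r).$$
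Multiplying by $\lambda_0$ proves the lemma. ∎

### D.2 PROOF OF THEOREM 1.4

Write $\mathrm{OPT}'$ for optimal revenue in the labelled environment.

**Privacy.** The estimation stage is $\epsilon$-DP by composition. The histograms have $\ell_1$-sensitivity $2km$, so Step 3 is also $\epsilon$-DP. These steps use disjoint samples, and the rest is post-processing.

**Rounding.** Take any BIC and IR mechanism for $D$. On a report $t$ in the support of $D_i^\circ$, draw a type from $D_i$ conditioned on rounding to $t$. Run the mechanism on the drawn types, multiply payments by $1-2\tau$, and use the reports as labels.

Rounding changes values by at most $\tau$. Without the labels, a type would gain at most $2\tau$ from a lie, and would have utility at least $-\tau$. The label bonus restores BIC and IR. Types outside the support receive their favorite supported report, or are dropped for free if they prefer. Hence
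$$\mathrm{OPT}'(D^\circ)\ge\mathrm{OPT}(D)-2k\tau.\tag{5}$$

**Composites.** Suppose that under $Q=\prod_iQ_i$, each bidder's translator has $\mathbb E\,\mathrm{err}_g\le\eta$ for all $g\in\mathcal G_i$. Replace $P_i$ by the law of $w_i$, one bidder at a time. Each replacement changes any other bidder's interim values by at most $\eta$, because $\mathcal G_i$ includes both signs and every $w_{-i}$. The composite is therefore $2k\eta$-BIC, with interim utilities at least $-k\eta$.

**The estimated optimum.** By Theorem 4.1, $n=\widetilde O(kmL/(\tau^2\epsilon))$ samples give $\rho(P_i,D_i^\circ)\le r$ for all $i$, with probability $0.99$. Condition on this event.

Apply Lemma 5.1 to an optimal mechanism for $D^\circ$, with target $Q=P_i$. For every $\lambda$ with $\lambda_0>0$,
$$\min_T\ \mathbb E_{P_i}[\lambda\cdot\mathrm{err}(T,t)]-\lambda_0\omega(r)\le0.$$
Translators form a compact polytope, so this extends to all $\lambda$ by continuity. The minimax theorem gives one translator with $\mathbb E\,\mathrm{err}_0\le\omega(r)$ and $\mathbb E\,\mathrm{err}_g\le0$ for every $g$. The composite of these translators is exactly BIC and IR for $P$. Thus
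$$\mathrm{OPT}'(P)\ge\mathrm{OPT}'(D^\circ)-k\tau.\tag{6}$$

**The private stream.** With probability $0.99$, every amount added in Step 3 lies in $[0,2B]$. Each list is then a random interleaving of $n$ genuine independent values with at most $2B(N+1)$ extra values, which are independent of the data.

For each bidder, at most $2mB(N+1)$ of the types $t_s$ contain an extra value. This is at most $\tau n$ for a suitable $n=\widetilde O(km^2L/(\tau^2\epsilon))$. Condition on the positions and contents of these types. The remaining $t_s$ are independent draws from $D_i^\circ$, because $D_i^\circ$ is a product distribution.

**Calibration.** With $A$ coordinates and rewards in $[-1,1]$, Hedge has regret $O(\sqrt{n\log A})$ on every sequence (Freund and Schapire, 1997). So every coordinate $a$ satisfies
$$\frac1n\sum_s\mathrm{err}_a(T_s,t_s)\le\frac1n\sum_s\lambda^s\cdot\mathrm{err}(T_s,t_s)+\widetilde O\big(\sqrt{km/n}\big).$$
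Both $T_s$ and $\lambda^s$ are determined before $t_s$ is read. By Azuma's inequality and a union bound, with probability $0.99$, replacing every $t_s$ by an expectation over $D_i^\circ$ changes each side by $O(\tau)+\widetilde O(\sqrt{km/n})$. For our $n$, this is $O(\tau)$.

Lemma 5.1 bounds each resulting term on the right by $\tau$. So every coordinate of each averaged translator has expected error at most $O(\tau)$.

**Putting it together.** For $D^\circ$, the composite is $O(k\tau)$-BIC and has interim utilities at least $-O(k\tau)$. By (5) and (6), it earns at least $\mathrm{OPT}(D)-O(k\tau)$. Passing to true types and discarding labels changes values by at most $3\tau$.

The price reduction in Step 6 restores IR, since values are nonnegative. It adds $O(k\tau)$ to the BIC error and costs $O(k^2\tau)$ in revenue. With $\tau=c\alpha/k$, the output is $\alpha$-BIC and earns at least $\mathrm{OPT}(D)-k\alpha$. The number of samples is $\widetilde O(k^3m^2L/(\alpha^2\epsilon))$. ∎
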